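# The Most Powerful Mirror Statistic

Claude

*Autonomous unpublished manuscript*

## Abstract

Mirror methods select features by comparing the two tails of statistics that are symmetric under the null. Shen and Zhao argue that their G²M statistic is more powerful than two earlier choices. We optimize over all constructions in the Gaussian linear model. In their independent-pair model, we obtain an improvement that holds in finite samples for every coefficient vector. Under their prior, with feature-dependent variances, an explicit statistic $w^*$ comes within $O(1)$ expected true discoveries of the best statistic with the coin-flip property. G²M and the Bayes-optimal sign-flip statistics for knockoffs and data splitting all fall short by a constant multiple of the dimension $p$. The upper bound holds for every design. For well-conditioned correlated designs and product priors, $w^*$ attains it up to $o(p)$ outside a vanishing set of signal scales, and a correction of the same order gives finite-sample false discovery rate control.

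## 1 Introduction

Knockoffs [2], data splitting [3] and the Gaussian mirror [4] control the false discovery rate (FDR) with the same selection rule. They differ in the signed statistics supplied to that rule, so it is natural to ask which statistics discover the most.

Shen and Zhao [1] propose a variance-dependent statistic, G²M. Their main result, [1, Theorem 3.6], asserts that it has higher power than the statistics of [3] and [4] at the same nominal level. They leave the development of a uniformly most powerful statistic open. The strongest optimality results we know are those of Spector and Fithian [5] and of Guo, Lin and Liu [6]. Both take as given the way an observation is paired with its mirror image, and both are first-order asymptotic statements under a dependence condition.

We optimize the pairing as well, and obtain three results.

- **Uniform domination.** In the model of [1], every even entry-wise mirror statistic is dominated by an explicit one, for every $p$, every level and every coefficient vector. If the variances do not depend on the feature, one tuning-free statistic dominates those of [1], [3] and [4] together.
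- **Optimality up to a constant.** For every design, we bound the expected number of true discoveries of every coin-flip statistic, however it depends on the data. In the model of [1], our statistic attains the bound up to an additive constant. G²M and the sign-flip statistics of [5, 6] miss it by order $p$.
- **Correlated designs.** The same statistic is optimal to first order when it is weakly dependent, and it can be made valid in finite samples. For well-conditioned designs we prove the weak dependence at most signal scales.

We also show by an example that [1, Theorem 3.6] fails without further restrictions.

## 2 Related Work

### 2.1 Mirror Selection and G²M

For $w\in\mathbb R^p$, $q\in(0,1)$ and $t>0$, put
$$N_\pm(t)=\#\{j:\pm w_j\ge t\},\qquad D(t)=N_-(t)-qN_+(t).$$
Call $t$ *admissible* if $D(t)\le-1$. The rule of [1, Eq. (1)] selects
$$\hat S(w)=\{j:w_j\ge t\text{ for some admissible }t\}.\tag{1}$$

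We call $w$ a *mirror statistic* if $w_j$ is symmetric whenever feature $j$ is null. We call it a *coin-flip statistic* if reversing the sign of any null entry preserves the joint law of $w$. For coin-flip statistics, (1) has FDR at most $q$ [2]. Marginal symmetry alone does not suffice [7].

The statistics of [1, 3, 4] have the form $\operatorname{sign}(ab)f(|a|,|b|)$, where $a,b$ are two estimates of a coefficient. The Gaussian mirror uses $f(a,b)=2\min(a,b)$, and data splitting uses $f(a,b)=a+b$. G²M, with known signal size $\delta$, uses a positive, strictly increasing function of $a/\sigma_a^2+b/\sigma_b^2$.

### 2.2 Optimal Statistics for a Given Pairing

Li and Fithian [8] study the oracle ordering for fixed-X knockoffs. For given knockoffs, masked likelihood ratio statistics are Bayes-optimal up to a vanishing fraction of the number of non-nulls, under local dependence [5]. PRADAS [6] derives the Bayes-optimal mirror statistic for a given splitting scheme, and also tunes the split ratio. Its optimality result is asymptotic, assumes decaying correlations, and allows a slightly larger nominal level. These two papers also cover non-Gaussian and model-X settings, which we do not.

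### 2.3 Connection to the Present Work

Pairing a p-value $u$ with $1-u$ is familiar from [9, 10], and the ratio that defines our magnitudes is analogous to the adjusted masked likelihood ratio of [5]. Our contribution is the proof of optimality against all other pairings.

The proofs borrow several ideas. The leave-one-out sign flip comes from [11]. Our FDR correction is a form of conditional calibration [12, 13], with randomized pruning as in [14]. The concentration proof combines the blowing-up method [15] with selection on an independent noisy observation, as in data fission [16]. Barbier and Panchenko [17] prove related concentration results after adding side information.

## 3 Method

This section is arranged as follows, with proofs in Appendix A.

- Section 3.2 constructs $w^*$.
- Section 3.3 proves its entry-wise optimality and accounts for the random threshold.
- Section 3.4 gives the two main theorems.
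- Section 3.5 gives the algorithm and its guarantees for correlated designs.

### 3.1 Notation

Let $y=X\beta+\epsilon$, where $X\in\mathbb R^{n\times p}$ has full column rank and $\epsilon\sim N(0,I_n)$. The data $\omega$ consist of $y$ and any independent randomization. Let $\hat\beta$ be the least squares estimator, and put
$$\sigma_j^2=[(X^\top X)^{-1}]_{jj},\quad Z_j=\hat\beta_j/\sigma_j,\quad \mu_j=\beta_j/\sigma_j,\quad P_j=2\Phi(-|Z_j|),\quad R_j=X_{-j}^\top y.$$
Given $\beta$, the variable $Z_j\sim N(\mu_j,1)$ is independent of $R_j$, and $(Z_j,R_j)$ is sufficient. If $X\beta'$ is the projection of $X\beta$ onto the span of $X_{-j}$, then $\beta'_j=0$ and
$$d\mathbb P_\beta/d\mathbb P_{\beta'}=\exp(\mu_jZ_j-\mu_j^2/2).\tag{2}$$

The mirror and coin-flip properties are required at every $\beta$. Probabilities without a subscript also average over a prior on $\beta$. We write $\operatorname{TD}(w)$ for the expected number of $j\in\hat S(w)$ with $\beta_j\ne0$.

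The *pair model* of [1, Lemma 3.5] consists of independent observations $a_j\sim N(\beta_j,\sigma_{aj}^2)$ and $b_j\sim N(\beta_j,\sigma_{bj}^2)$. It is a linear model with orthogonal columns, in which $Z_j\propto a_j/\sigma_{aj}^2+b_j/\sigma_{bj}^2$.

In this model, $w$ is a *split statistic* if, for each $j$, replacing $b_j$ by $-b_j$ reverses $w_j$ and fixes the other entries. Split statistics are coin-flip statistics. They include:

- the three statistics of Section 2.1;
- the sign-flip statistics of [6];
- all fixed-X knockoff statistics for an orthogonal design with full-rank augmentation, taking $a_j,b_j\propto(x_j\pm\tilde x_j)^\top y$.

### 3.2 A General Form of the Mirror Statistic

Fix a prior with $\mathbb P(\beta_j\neq0)>0$ for all $j$. Define
$$\pi_j=\mathbb P(\beta_j=0\mid R_j),\qquad \ell_j(z)=\mathbb E\big[\mathbf 1\{\beta_j\ne0\}e^{\mu_jz-\mu_j^2/2}\mid R_j\big].$$
Hold $R_j$ and $Z_j$ fixed and let $\zeta\sim N(0,1)$. Let $L_j(u)$ be the upper $u$-quantile of $\ell_j(\zeta)$, and let $U_j=\mathbb P_\zeta\{\ell_j(\zeta)\ge\ell_j(Z_j)\}$. Our statistic is
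$$w_j^*=\operatorname{sign}(\tfrac12-U_j)\,\rho_j\big(\min(U_j,1-U_j)\big),\qquad \rho_j(u)=\frac{L_j(u)}{L_j(1-u)+(1-q)\pi_j}.\tag{3}$$
It pairs the observations most favorable to the alternative with those least favorable to it.

**Proposition 3.1.** *For every design, $w^*$ is a mirror statistic, whether or not the prior is correct. Under the prior and given $R_j$, the variable $U_j$ has sub-density $\pi_j$ on $\{\beta_j=0\}$ and $L_j$ on $\{\beta_j\ne0\}$. The function $\rho_j$ is continuous and strictly decreasing on $(0,\frac12]$.*

For orthogonal columns and independent symmetric $\beta_j$, we have $U_j=P_j$. Under the prior of [1], whose non-null values are $\pm\delta$,
$$L_j(u)=(1-\pi_j)\,e^{-\delta^2/(2\sigma_j^2)}\cosh\big(\delta\,\Phi^{-1}(1-u/2)/\sigma_j\big).$$

### 3.3 Entry-wise Optimality

Call disjoint events $A,B$ *balanced for $j$* if $\mathbb P_\beta(A)=\mathbb P_\beta(B)$ whenever $\beta_j=0$. For $\lambda>0$, define
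$$G_j(A,B)=\mathbb P(A,\beta_j\ne0)-\lambda\{\mathbb P(B)-q\,\mathbb P(A)\},$$
$$h_j(u)=(1+\lambda q)L_j(u)-\lambda\{L_j(1-u)+(1-q)\pi_j\},\qquad \Lambda(\lambda)=\sum_j\mathbb E\int_0^{1/2}h_j(u)_+\,du.$$

**Lemma 3.2.** *Every balanced pair satisfies $G_j(A,B)\le\mathbb E\int_0^{1/2}h_j(u)_+\,du$. Equality holds for $A=\{w_j^*\ge t\}$ and $B=\{w_j^*\le-t\}$, where $t=\lambda/(1+\lambda q)$.*

This lemma concerns fixed thresholds. The next one shows that the random threshold in (1) adds only a constant.

**Lemma 3.3.** *For every design, every prior as above, every coin-flip statistic $w$ and every $\lambda>0$,*
$$\operatorname{TD}(w)\le\Lambda(\lambda)+\frac{3q(1+\lambda)^2}{1-q}.$$

### 3.4 Most Powerful Selection

The first theorem needs no prior.

**Theorem 3.4.** *In the pair model, let $w_j=g_j(a_j,b_j)$ be a mirror statistic with $g_j(-a,-b)=g_j(a,b)$. Let $F_j$ be its null distribution function, and set $w_j^\circ=F_j^{-1}(1-P_j)$.*

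*(a) The statistic $w^\circ$ is a coin-flip statistic. For every $\beta$, there is a coupling under which $\hat S(w)\subseteq\hat S(w^\circ)$ at all levels $q$ simultaneously.*

*(b) If the $F_j$ are equal and continuous, then $\hat S(w^\circ)=\hat S(1-2P)$ almost surely. Thus $(1-2P_j)_j$ is uniformly most powerful among these statistics.*

*(c) If $\operatorname{sign}w_j=\operatorname{sign}(a_jb_j)$ for all $j$ and $p\ge1/q$, then $w^\circ$ makes strictly more true discoveries in expectation at every $\beta\neq0$.*

To compare with statistics that use all the data, we impose a condition on the marginals of the prior.

**Condition A.** For some $K\ge1$ and all $j$,
$$|\mu_j|\le K\text{ a.s.},\qquad \mathbb P(|\mu_j|\ge1/K)\ge1/K,\qquad \mathbb P(\beta_j=0)\ge\frac{2q}{1+q}+\frac1K.$$

Consider the model of [1], with independently drawn labels and non-null odds $r>0$. The condition holds there if $\delta/\sigma_j$ is bounded away from $0$ and $\infty$ and $r<(1-q)/(2q)$. At $q=0.1$, this means $r<4.5$.

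Put $V=\inf_{\lambda>0}\Lambda(\lambda)$. Constants $c,C>0$ depend only on $q$ and $K$.

**Theorem 3.5.** *Assume Condition A.*

*(a) For every design, every coin-flip statistic satisfies $\operatorname{TD}(w)\le V+C$.*

*(b) Suppose the columns are orthogonal and the $\beta_j$ are independent and symmetric. Then $w^*$ is a coin-flip statistic, so it controls the FDR at every $\beta$, and $\operatorname{TD}(w^*)\ge V-C$.*

*(c) In the pair model with such a prior, every split statistic satisfies $\operatorname{TD}(w)\le V-cp+C$.*

In the setting of (c), therefore,
$$\operatorname{TD}(w^*)\ \ge\sup_{w\text{ coin-flip}}\operatorname{TD}(w)-C,\qquad \operatorname{TD}(w^*)\ \ge\sup_{w\text{ split}}\operatorname{TD}(w)+cp-C.$$
If the $\mu_j$ are also identically distributed, then $\hat S(w^*)=\hat S(1-2P)$. In that case both inequalities are achieved without knowing the prior.

### 3.5 Algorithm

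For correlated designs, $w^*$ need not have the coin-flip property. The following correction applies to any mirror statistic $w$.

When $\beta_j=0$, the law of the data given $R_j$ is known. Draw a *mirror copy* $\omega^{(j)}$ from that law, conditioned further on $w_j(\omega^{(j)})=-w_j(\omega)$. Write $\hat S(\omega)$ for $\hat S(w(\omega))$, and set
$$H(\omega)=\sum_k\mathbb P\{k\in\hat S(\omega^{(k)})\mid\omega\}.$$

**Algorithm 1** (corrected mirror selection).

1. Compute $\hat S$ by (1).
2. For each $j\in\hat S$, draw $\omega^{(j)}$ and set $n_j=H(\omega^{(j)})$.
3. Draw an independent $\xi\sim\mathrm{Unif}(0,1)$.
4. Output the largest $\tilde S\subseteq\hat S$ such that $\xi n_j\le q|\tilde S|$ for all $j\in\tilde S$.

The largest set exists because the condition in step 4 is preserved by unions.

Call a sequence of statistics *weakly dependent* if $v_p:=p^{-2}\sup_{t>0}\max_\pm\operatorname{Var}N_\pm(t)\to0$.

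**Theorem 3.6.**

*(a) For every design, every mirror statistic and every $\beta$, Algorithm 1 has FDR at most $q$.*

*(b) Assume Condition A and let $p\to\infty$ with $q,K$ fixed. Every weakly dependent mirror statistic has $\operatorname{TD}(w)\le V+o(p)$. If $w^*$ is weakly dependent, it makes $V+o(p)$ expected true discoveries, with or without the correction.*

*(c) Let $K^{-1}I\preceq X^\top X\preceq KI$. Let the $\beta_j$ be independent with values in $\mathcal B=\{0\}\cup\{b:K^{-1}\le|b|\le K\}$, and let $\frac{2q}{1+q}+\frac1K\le\mathbb P(\beta_j=0)\le1-\frac1K$. Write $v_p(s)$ for the value of $v_p$ for $w^*$ under the design $\sqrt sX$. Then $\int_1^2v_p(s)\,ds\to0$.*

The designs in (c) satisfy Condition A with a larger constant. Hence the conclusion of (b) for $w^*$ holds at all $s\in[1,2]$ outside sets whose Lebesgue measure tends to zero.

## 4 An Example

The argument in [1] compares tests of equal size. Rule (1) also counts *non-null* entries in the negative tail, and this can reverse the comparison.

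Take the pair model with unit variances, signals $\pm\delta$, non-null odds $r=e^{\delta^2}$ and level $q=e^{-3\delta^2/2}$. Let $p\to\infty$ and then $\delta\to\infty$. This regime is extreme, but it meets the assumptions of [1], including $rq/(1-q)<1$.

Here G²M selects the same set as $w=\operatorname{sign}(ab)(|a|+|b|)$. For a non-null feature and every $t\le2.2\delta$,
$$\mathbb P(w\le-t)\ge\mathbb P(|a-b|\ge2.2\delta)\,\mathbb P(|a+b|<2.2\delta)=e^{-(1.21+o(1))\delta^2}\gg q.$$
So no such $t$ is admissible in the limit. The limiting power is at most $\mathbb P(|a+b|>2.2\delta)$, which tends to **zero**.

For the Gaussian mirror at $t=1.6\delta$, the fraction of positive entries tends to one. The limiting fraction of negative entries is at most
$$2\Phi(-1.8\delta)+2e^{-\delta^2}\Phi(-0.8\delta)^2\le4e^{-1.62\delta^2}=o(q).$$
Its power therefore tends to **one**. By Theorem 3.4, so does the power of $1-2P$.

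## 5 Conclusion

Choosing the pairing gains more than choosing the ranking alone. In the model of [1], it gives a uniform finite-sample improvement, and it leaves only a bounded number of true discoveries for any other coin-flip statistic to gain.

**Limitations.** The optimality statements concern rule (1), not all FDR procedures. We assume known noise variance and $n\ge p$, and Theorems 3.5 and 3.6(b, c) concern linear sparsity. In general, $w^*$ needs the prior for its power, though not for its validity, and both $w^*$ and the correction may be costly to compute. We have not removed the exceptional scales in Theorem 3.6(c), and we report no simulations.

## References

[1] H. Shen and Z. Zhao. G²M: A generalized Gaussian mirror method to boost feature selection power. *NeurIPS*, 2025.

[2] R. F. Barber and E. J. Candès. Controlling the false discovery rate via knockoffs. *Ann. Statist.*, 2015.

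[3] C. Dai, B. Lin, X. Xing and J. S. Liu. False discovery rate control via data splitting. *JASA*, 2023.

[4] X. Xing, Z. Zhao and J. S. Liu. Controlling false discovery rate using Gaussian mirrors. *JASA*, 2023.

[5] A. Spector and W. Fithian. Asymptotically optimal knockoff statistics via the masked likelihood ratio. arXiv:2212.08766.

[6] Y. Guo, B. Lin and J. S. Liu. PRADAS: Prior-assisted data splitting for false discovery rate control. arXiv:2604.19517.

[7] X. Zhang. Mirror and knockoff+ thresholds under dependence. arXiv:2607.17084.

[8] X. Li and W. Fithian. Whiteout: when do fixed-X knockoffs fail? arXiv:2107.06388.

[9] L. Lei and W. Fithian. AdaPT: an interactive procedure for multiple testing with side information. *JRSS B*, 2018.

[10] D. Leung and W. Sun. ZAP: z-value adaptive procedures for false discovery rate control with side information. *JRSS B*, 2022.

[11] R. F. Barber, E. J. Candès and R. J. Samworth. Robust inference with knockoffs. *Ann. Statist.*, 2020.

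[12] W. Fithian and L. Lei. Conditional calibration for false discovery rate control under dependence. *Ann. Statist.*, 2022.

[13] Y. Luo, W. Fithian and L. Lei. Improving knockoffs with conditional calibration. arXiv:2208.09542.

[14] Y. Jin and E. J. Candès. Model-free selective inference under covariate shift via weighted conformal p-values. arXiv:2307.09291.

[15] R. Ahlswede, P. Gács and J. Körner. Bounds on conditional probabilities with applications in multi-user communication. *Z. Wahrsch. Verw. Gebiete*, 1976.

[16] J. Leiner, B. Duan, L. Wasserman and A. Ramdas. Data fission: splitting a single data point. arXiv:2112.11079.

[17] J. Barbier and D. Panchenko. Strong replica symmetry in high-dimensional optimal Bayesian inference. *Comm. Math. Phys.*, 2022.

## Appendix A: Proofs

### A.1 Proposition 3.1

The function $\ell_j$ is positive, finite and strictly convex. Thus $\ell_j(\zeta)$ has a continuous law whose support is an unbounded interval. It follows that $L_j$ and $\rho_j$ are continuous and strictly decreasing, and that $L_j(U_j)=\ell_j(Z_j)$ almost surely.

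If $\beta_j=0$, then $Z_j$ is standard normal and independent of $R_j$. So $U_j$ is uniform given $R_j$, and $w_j^*$ is symmetric.

Under the prior and given $R_j$, the two sub-densities of $Z_j$ relative to $N(0,1)$ are $\pi_j$ and $\ell_j$. This gives the sub-densities of $U_j$. ∎

### A.2 Lemma 3.2

By sufficiency, $\varphi_A(z)=\mathbb P(A\mid Z_j=z,R_j)$ does not depend on $\beta$, and neither does $\varphi_B$. The statistic $R_j$ is complete in the submodel $\beta_j=0$. Balance therefore gives
$$\int\varphi_A\,d\Phi=\int\varphi_B\,d\Phi=:\alpha\quad\text{a.s.},$$
and disjointness gives $\alpha\le\frac12$. Now $G_j(A,B)$ is the expectation of
$$(1+\lambda q)\int\ell_j\varphi_A\,d\Phi-\lambda\int\ell_j\varphi_B\,d\Phi-\lambda(1-q)\pi_j\alpha.$$
By the Neyman–Pearson lemma, $\int\ell_j\varphi_B\,d\Phi\ge\int_0^\alpha L_j(1-u)\,du$, and
$$e_j:=\int_0^\alpha L_j(u)\,du-\int\ell_j\varphi_A\,d\Phi\ge0.$$
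Hence
$$G_j(A,B)\le\mathbb E\Big[\int_0^\alpha h_j(u)\,du-e_j\Big],\tag{4}$$
which gives the bound. For $t=\lambda/(1+\lambda q)$, we have
$$h_j(u)=\lambda L_j(u)\{1/t-1/\rho_j(u)\}.\tag{5}$$
So $h_j\ge0$ exactly where $\rho_j\ge t$. Equality for $w^*$ follows from Proposition 3.1. ∎

### A.3 Lemma 3.3

**Balanced events.** List the nonzero entries of $w$ by decreasing magnitude, breaking ties by index. Among the first $m$ entries, let $D_m$ be the number of negative ones minus $q$ times the number of positive ones. For $k\ge0$, put $c_k=(1+q)k-1$. Let $M_k$ be the largest $m\ge0$ with $D_m\le c_k$, and set $M_0=0$ if there is none. Define
$$A_{jk}=\{w_j>0,\ \operatorname{rank}(j)\le M_k\},\qquad B_{jk}=\{w_j<0,\ \operatorname{rank}(j)\le M_{k+1}\}.$$
We have $\operatorname{rank}(j)\le M_k$ exactly when $D_m\le c_k$ for some $m\ge\operatorname{rank}(j)$. Changing $w_j$ from positive to negative adds $1+q$ to all those $D_m$. This flip therefore exchanges $A_{jk}$ and $B_{jk}$, and the coin-flip property makes the pair balanced for $j$.

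Let $x_k$ and $z_k$ be the expected numbers of non-null and null $j$, respectively, for which $A_{jk}$ occurs. Put $r_k=x_k+z_k$ and $b_k=\sum_j\mathbb P(B_{jk})$. Then $\operatorname{TD}(w)\le x_0$. By Lemma 3.2,
$$\Lambda':=\sup_k\sum_jG_j(A_{jk},B_{jk})=\sup_k\{x_k-\lambda(b_k-qr_k)\}\le\Lambda(\lambda).$$

**Two recursions.** Since $b_k-qr_{k+1}=\mathbb ED_{M_{k+1}}\le c_{k+1}$,
$$x_k\le\Lambda'+\lambda q(r_{k+1}-r_k)+\lambda c_{k+1}.\tag{6}$$
If $M_{k+1}$ is not the end of the list, maximality gives $D_{M_{k+1}}>c_{k+1}-1$. Otherwise $M_{k+2}=M_{k+1}$. In both cases $D_{M_{k+2}}-D_{M_{k+1}}\le3$.

By balance, $z_{k+1}-z_k$ is the expected number of null $j$ for which $B_{j,k+1}\setminus B_{jk}$ occurs. It is thus at most $b_{k+1}-b_k\le q(r_{k+2}-r_{k+1})+3$. Consequently,
$$r_{k+1}-r_k\le x_{k+1}-x_k+q(r_{k+2}-r_{k+1})+3.\tag{7}$$

**Averaging.** Choose $\theta=q(1+\lambda)/(1+\lambda q)\in(q,1)$, so that $\theta-q=\lambda q(1-\theta)$. Put
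$$\Delta_x=\sum_{k\ge0}\theta^k(x_{k+1}-x_k),\qquad \Delta_r=\sum_{k\ge0}\theta^k(r_{k+1}-r_k).$$
All increments are nonnegative. Summing (7) with weights $\theta^{k+1}$ gives
$$(\theta-q)\Delta_r\le\theta\Delta_x+\frac{3\theta}{1-\theta}.$$
Summing (6) with weights $(1-\theta)\theta^k$ gives
$$x_0+\theta\Delta_x\le\Lambda'+(\theta-q)\Delta_r+\lambda\Big\{\frac{(1+q)\theta}{1-\theta}+q\Big\}.$$
On combining these, $\Delta_x$ cancels. Since $\theta/(1-\theta)=q(1+\lambda)/(1-q)$,
$$\operatorname{TD}(w)\le\Lambda'+\frac{q(1+\lambda)\{3+(1+q)\lambda\}}{1-q}+\lambda q\le\Lambda'+\frac{3q(1+\lambda)^2}{1-q}.\tag{8}$$
∎

### A.4 Theorem 3.4

**(a)** By (2) and the evenness of $g_j$,
$$\mathbb P_\beta(w_j>t)=\mathbb E_0\big[\mathbf 1\{w_j>t\}e^{-\mu_j^2/2}\cosh(\mu_jZ_j)\big].$$
The weight is nondecreasing in $|Z_j|$. By the Neyman–Pearson lemma, for every real $t$,
$$\mathbb P_\beta(w_j>t)\le\mathbb P_\beta\{P_j<1-F_j(t)\}=\mathbb P_\beta(w_j^\circ>t).$$
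Both vectors have independent entries, so independent quantile couplings give $w\le w^\circ$ entry-wise. Increasing an entry can only decrease $D(t)$. Every threshold admissible for $w$ is then admissible for $w^\circ$, which proves the inclusion.

The null entries of $w^\circ$ have the symmetric laws $F_j$. With independence, this gives the coin-flip property.

**(b)** The common $F^{-1}$ is strictly increasing, and $F^{-1}(1-u)=-F^{-1}(u)$ for almost every $u$. So $w^\circ$ and $1-2P$ almost surely have the same signs and the same order of magnitudes.

**(c)** Take $j$ with $\beta_j\ne0$. The events $\{a_jb_j>0\}$ and $\{P_j<\frac12\}$ differ with positive probability, so the Neyman–Pearson inequality is strict at $t=0$. With positive probability under the coupling, $w_j\le0$ while all entries of $w^\circ$ are positive. Since $qp\ge1$, feature $j$ is then selected by $w^\circ$ and not by $w$. ∎

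### A.5 The Population Threshold

Assume Condition A. For $w^*$, let $T(t)$ be the expected number of non-null entries at least $t$, and let $\bar D(t)=\mathbb ED(t)$. By Proposition 3.1,
$$T(t)=\sum_j\mathbb E\int_{\{\rho_j\ge t\}}L_j\,du,\qquad \bar D(t)=\sum_j\mathbb E\int_{\{\rho_j\ge t\}}L_j\,(1/\rho_j-q)\,du,\tag{9}$$
with $u\in(0,\frac12]$. Both functions are continuous on $[0,\infty)$, and $\bar D$ is nonincreasing on $[0,1/q]$. Null symmetry gives
$$\bar D(0)\ge\sum_j\Big\{\frac{1-q}2\,\mathbb P(\beta_j=0)-q\,\mathbb P(\beta_j\ne0)\Big\}\ge\frac p{2K}.$$

For every mean, $\mathbb P(P_j\ge1-u)\le u$. At mean $1/K$, the ratio $\mathbb P(P_j\le u)/u$ diverges as $u\downarrow0$, and it increases with $|\mu_j|$. So there is $\gamma=\gamma(q,K)\in(0,\frac12)$ with $\mathbb P(P_j\le\gamma)\ge2\gamma/q$ for all $j$.

Apply Lemma 3.2 to $\{P_j\le\gamma\}$ and $\{P_j\ge1-\gamma\}$. With $t=\lambda/(1+\lambda q)$,
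$$\lambda\gamma p\le\Lambda(\lambda)=T(t)-\lambda\bar D(t).\tag{10}$$
Dividing by $\lambda$ and letting $\lambda\to\infty$ gives $\bar D(1/q)\le-\gamma p$.

Choose $t^*\in(0,1/q)$ with $\bar D(t^*)=0$, and put $\lambda^*=t^*/(1-qt^*)$. Lemma 3.2 gives $\Lambda(\lambda)\ge T(t^*)=\Lambda(\lambda^*)$ for all $\lambda$. Thus $V=T(t^*)\le p$, and (10) gives $\lambda^*\le1/\gamma$.

We also need
$$\bar D(t)\ge\gamma\{T(t)-V\}\quad(t\le t^*),\qquad \bar D(t\wedge q^{-1})\le-\gamma\{V-T(t)\}\quad(t\ge t^*).\tag{11}$$
The first bound follows from (9) and $1/t^*-q=1/\lambda^*\ge\gamma$. The second is immediate for $t\ge1/q$. For $t^*\le t<1/q$, put $\kappa=1/t-q$. Then (9) gives both
$$\bar D(t)\le-\kappa\{V-T(t)\}\quad\text{and}\quad\bar D(t)\le-\gamma p+\kappa T(t).$$
Use the former if $\kappa\ge\gamma$ and the latter otherwise.

### A.6 Theorem 3.5

Take $\lambda=\lambda^*\le1/\gamma$ throughout. Part (a) is then Lemma 3.3.

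**Part (b).** Here $\pi_j$ and $\ell_j$ are deterministic, with
$$\ell_j(z)=\mathbb E[\mathbf 1\{\beta_j\ne0\}e^{-\mu_j^2/2}\cosh(\mu_jz)].$$
The entries of $w^*$ are independent at each $\beta$, so $w^*$ is a coin-flip statistic. Under the prior, the pairs $(\beta_j,w_j^*)$ are independent, and the magnitudes are almost surely nonzero and distinct.

Condition A and $\int_0^1L_j\le1$ give
$$\ell_j(z)\ge c\cosh(z/K),\qquad|\ell_j'(z)|\le K\cosh(Kz),\qquad L_j(u)\le1/u.\tag{12}$$
Uniformly in $j$, it follows that $\rho_j\ge c$, that $\rho_j(u)\to\infty$ as $u\downarrow0$, and that $\rho_j$ is Lipschitz on each interval $[a,\frac12]$ with $a>0$.

*Step 1: regularity.* We claim that every $t$ in the range of some $\rho_j$ satisfies
$$|1/t-1/t^*|\le C\,|T(t)-V|/p.\tag{13}$$
Let $u_j=\sup\{u\le\frac12:\rho_j(u)\ge t^*\}$. Since $t^*<1/q$, we have $u_j\ge c$. Moreover,
$$\frac p{2K}\le\bar D(0)-\bar D(t^*)\le\sum_j\int_{u_j}^{1/2}\{\pi_j+L_j(1-u)\}\,du\le3\sum_j(\tfrac12-u_j).$$
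So at least $cp$ indices have $u_j\in[c,\frac12-c]$. For these, $\rho_j(u_j)=t^*$, which also shows $t^*\ge c$. For each such index, $\rho_j$ lies between $t$ and $t^*$ on an interval of length at least $c\min(1,|t-t^*|)$. Since $L_j\ge c$, we get $|T(t)-V|\ge cp\min(1,|t-t^*|)$. This implies (13), because $t,t^*\ge c$.

*Step 2: the stopping point.* Let $\Xi=\sup_t|D(t)-\bar D(t)|$. Symmetrization and Doob's inequality, applied in the order of magnitudes, give $\mathbb E\Xi^2\le16p$.

Let $J$ be the set of $j$ for which some $t\le|w_j^*|$ is admissible. Put
$$d_j=\mathbf 1\{w_j^*<0\}-q\mathbf 1\{w_j^*>0\},\qquad Y_j=\mathbf 1\{\beta_j\ne0,\,w_j^*>0\}-\lambda d_j.$$
Then $\operatorname{TD}(w^*)=\mathbb E\sum_{j\in J}Y_j+\lambda\,\mathbb E\sum_{j\in J}d_j$.

If $J\ne\{1,\dots,p\}$, then $\sum_{j\in J}d_j>-2$, since otherwise the next entry would belong to $J$. If $J=\{1,\dots,p\}$, then $\Xi\ge p/(2K)$, which has probability at most $C/p$. Hence $\mathbb E\sum_{j\in J}d_j\ge-C$.

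*Step 3: leaving one out.* Let $D_{-j}$ omit entry $j$, and set
$$I_j(t)=\mathbf 1\Big\{\min_{0<s\le t}D_{-j}(s)\le-1+q\Big\}.$$
If $w_j^*>0$, then $\mathbf 1\{j\in J\}=I_j(|w_j^*|)$. If $w_j^*<0$, then $\mathbf 1\{j\in J\}\le I_j(|w_j^*|)$ and $Y_j<0$. In both cases $Y_j\mathbf 1\{j\in J\}\ge Y_jI_j(|w_j^*|)$. By independence,
$$\mathbb E\sum_{j\in J}Y_j\ge\sum_j\int_0^{1/2}h_j(u)\,\mathbb EI_j(\rho_j(u))\,du.\tag{14}$$
Replacing $\mathbb EI_j(t)$ by $\mathbf 1\{t\ge t^*\}$ turns the right side into $V$. By (11) and $|D-D_{-j}|\le1$,
$$\big|\mathbb EI_j(t)-\mathbf 1\{t\ge t^*\}\big|\le\mathbb P\{\Xi+2>\gamma|T(t)-V|\}.$$
Since $T$ is continuous, the map $(j,u)\mapsto T(\rho_j(u))$ sends the measure $\sum_jL_j(u)\,du$ to Lebesgue measure on $[0,T(0)]$. By (5) and (13), the right side of (14) differs from $V$ by at most
$$\frac Cp\int_{\mathbb R}|x-V|\;\mathbb P\{\Xi+2>\gamma|x-V|\}\,dx=\frac{C\,\mathbb E(\Xi+2)^2}{\gamma^2p}.$$
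This is bounded, and Step 2 completes the proof of (b).

**Part (c).** By (8), it suffices to show that every pair $(A_{jk},B_{jk})$ of a split statistic falls short of the bound in Lemma 3.2 by at least $c$. Condition on $R_j$ and use (4) with $A=A_{jk}$.

On $(0,\frac12]$ we have $h_j\ge L_j-3/\gamma$. By (12), there is $a_0=a_0(q,K)\in(0,\frac14)$ with $h_j\ge1$ on $(0,2a_0]$. If $\alpha<a_0$, the shortfall is at least $a_0$.

Suppose $\alpha\ge a_0$, so that $L_j(\alpha)\le1/a_0$. By (12), choose $z_0=z_0(q,K)$ with $\ell_j(z)\ge1+1/a_0$ for $|z|>z_0$. Then
$$e_j=\int\big(\mathbf 1\{\ell_j\ge L_j(\alpha)\}-\varphi_A\big)\big(\ell_j-L_j(\alpha)\big)\,d\Phi\ge\int_{|z|>z_0}(1-\varphi_A)\,d\Phi.$$

The variable $Z_j$ is a unit linear combination of $a_j/\sigma_{aj}$ and $b_j/\sigma_{bj}$. Let $E$ be the event that the one with the larger weight exceeds $\sqrt2(z_0+1)$ in absolute value, while the other has absolute value below $1$. Then $E\subseteq\{|Z_j|>z_0\}$, and the null probability of $E$ given $R_j$ is a constant $c_1>0$.

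The reflection $b_j\mapsto-b_j$ preserves $E$ and the conditional null law. It maps $A$ onto the disjoint event $B_{jk}$. So $E\setminus A$ has conditional null probability at least $c_1/2$, and $e_j\ge c_1/2$. ∎

### A.7 Theorem 3.6(a, b)

**Part (a).** By completeness, a null $w_j$ is symmetric given $R_j$. Hence the mirror copy is defined almost surely, and $(\omega,\omega^{(j)})$ is exchangeable when $\beta_j=0$. With the convention $0/0=0$,
$$\sum_{j:\beta_j=0}\mathbb E_\beta\frac{\mathbf 1\{j\in\hat S(\omega)\}}{H(\omega^{(j)})}=\mathbb E_\beta\sum_{j:\beta_j=0}\frac{\mathbb P\{j\in\hat S(\omega^{(j)})\mid\omega\}}{H(\omega)}\le1.$$

Fix everything except $\xi$. The set $\tilde S$ decreases in $\xi$. Let $\xi_j$ be the supremum of the values for which $j\in\tilde S$. For $\xi<\xi_j$, we have $|\tilde S|\ge\xi_jn_j/q$. Thus
$$\mathbb E_\xi\big[\mathbf 1\{j\in\tilde S\}/|\tilde S|\big]\le q\,\mathbf 1\{j\in\hat S\}/n_j.$$
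Summing over null $j$ proves (a).

**Part (b), upper bound.** The counts $N_\pm$ are monotone in $t$. The Glivenko–Cantelli argument therefore turns weak dependence into
$$\sup_t|N_\pm(t)-\mathbb EN_\pm(t)|=o_{\mathbb P}(p).$$
Fix a small $\eta>0$. With probability tending to one, every admissible $t$ satisfies $\mathbb ED(t)\le\eta p$. For each such $t$, Lemma 3.2 bounds the expected number of non-nulls in $\{j:w_j\ge t\}$ by $V+\eta p/\gamma$. These sets are nested, so their union obeys the same bound. Letting $\eta\downarrow0$ gives the claim.

**Part (b), attainment.** For $w^*$, choose $t_2<t^*<t_1<1/q$ with $\bar D(t_2)=\eta p$ and $\bar D(t_1)=-\eta p$. With probability tending to one,
$$\{j:w_j^*\ge t_1\}\subseteq\hat S\subseteq\{j:w_j^*\ge t_2\}.$$
By (11), the two outer sets differ by at most $2\eta p/\gamma$ non-nulls in expectation. By (9), they differ by at most $(2\eta p+2q\eta p/\gamma)/(1-q)$ nulls in expectation. Hence
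$$\mathbb E\big|\hat S\,\triangle\,\{j:w_j^*\ge t^*\}\big|=o(p),\tag{15}$$
and $\operatorname{TD}(w^*)=V+o(p)$.

**Part (b), cost of the correction.** Apply Cauchy–Schwarz with (2) twice, using exchangeability under $\beta'$ in between. Averaging over the prior by Jensen's inequality gives, for every set $\mathcal A$ of data values,
$$\mathbb P(\omega^{(j)}\in\mathcal A)\le e^{K^2}\,\mathbb P(\omega\in\mathcal A)^{1/4}.\tag{16}$$
Let $\mathcal A_k=\{k\in\hat S,\ w_k^*<t^*\}$. The $k$th mirror copy reverses $w_k^*$, so
$$H(\omega)\le N_-(t^*)+\sum_k\mathbb P(\omega^{(k)}\in\mathcal A_k\mid\omega).$$
The last sum has mean $o(p)$, by (15), (16) and concavity.

Put $m_p=\mathbb EN_+(t^*)$. Then $m_p\ge\gamma p$ and $\mathbb EN_-(t^*)=qm_p$. Thus $\mathbb P\{H(\omega)>(1+\eta)qm_p\}\to0$. By (16), the same holds for $H(\omega^{(j)})$, uniformly in $j$.

The set $S'=\{j\in\hat S:n_j\le(1+\eta)qm_p\}$ therefore satisfies $\mathbb E|\hat S\setminus S'|=o(p)$, and $|S'|/m_p\to1$ in probability. We have $S'\subseteq\tilde S$ whenever $\xi\le|S'|/\{(1+\eta)m_p\}$. So $\mathbb E|\hat S\setminus\tilde S|\le\eta p+o(p)$, and $\eta$ is arbitrary. ∎

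### A.8 Theorem 3.6(c)

By sufficiency, we may take $n=p$ and $y=\sqrt sX\beta+\epsilon$. Write $\varsigma_j^2=[(X^\top X)^{-1}]_{jj}$.

**Part I: smooth averages concentrate.** Let $g=(g_1,\dots,g_d)$, where $g_i(b)=\cos(\kappa_ib+\phi_i)$, and put $m_j(y)=\mathbb E[g(\beta_j)\mid y]$. Let $\psi_j(z,m)$ be functions on $\mathbb R\times[-1,1]^d$ that do not depend on $s$. Assume that they and their first two derivatives are bounded uniformly in $j$ and $p$. Set
$$F_s=p^{-1}\sum_j\psi_j(\hat\beta_j,m_j(y)),\qquad f(s)=\mathbb EF_s.$$
We prove
$$\int_1^2\mathbb E|F_s-f(s)|\,ds\to0.\tag{17}$$
In this part, constants may also depend on $g$ and on the bounds for $\psi_j$.

By adding and subtracting a multiple of $\|m\|^2$, we may assume that $\psi_j$ is convex in $m$. For $a_1,\dots,a_p\in[-1,1]^d$, define
$$\Gamma(a;\beta,z)=p^{-1}\sum_j\big[\psi_j(z_j,a_j)+\nabla_m\psi_j(z_j,a_j)\cdot\{g(\beta_j)-a_j\}\big].$$
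Each summand is bounded and Lipschitz in $(a_j,z_j)$. By convexity, $\mathbb E[\Gamma(a;\beta,\hat\beta)\mid y]\le F_s$ for every $a=a(y)$, with equality at $a=m(y)$. Put $\Gamma_s=\Gamma(m(y);\beta,\hat\beta)$.

Fix $\eta,\tau\in(0,1)$. We claim that, uniformly in $s$ and $x$,
$$\mathbb P(\Gamma_s\ge x)\ge\tau\quad\Longrightarrow\quad x\le f(s+\eta)+C\sqrt\eta+o(1).\tag{18}$$

*A short list contains a good choice of $a$.* The set $\mathcal A=\{\Gamma_s\ge x,\ \|\epsilon\|_\infty\le\log p\}$ has probability at least $\tau/2$ for large $p$. The pairs $(\beta_j,\epsilon_j)$ are independent. By the bounded differences inequality, their Hamming distance to $\mathcal A$ has mean $O_\tau(\sqrt p)$ and exceeds $p^{2/3}$ with probability $o(1)$.

So with probability $1-o(1)$, we have $\|\epsilon\|_\infty\le\log p$, and $(\beta,\epsilon)$ agrees with some $(\beta',\epsilon')\in\mathcal A$ outside $p^{2/3}$ coordinates. The corresponding response satisfies $\|y'-y\|\le Cp^{1/3}\log p$.

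Let $\mathcal D$ consist of the vectors $\sqrt sXu+v$ in which $u$ and $v$ have at most $p^{2/3}$ nonzero entries, all in $p^{-2}\mathbb Z\cap[-3\log p,3\log p]$. Then $\log|\mathcal D|=o(p)$, and some $\Delta\in\mathcal D$ has $\|y+\Delta-y'\|\le C/p$.

The derivative of $m_j$ is the posterior covariance of $g(\beta_j)$ and $\sqrt sX\beta$, so its norm is at most $C\sqrt p$. Hence $m_j(y+\Delta)-m_j(y')=o(1)$ uniformly in $j$. Also $p^{-1}\|\hat\beta(y)-\hat\beta(y')\|_1=o(1)$. It follows that
$$\mathbb E\max_{\Delta\in\mathcal D}\Gamma(m(y+\Delta);\beta,\hat\beta)\ge x-o(1).$$

*A little more data finds that choice.* Observe $y''=\sqrt\eta X\beta+\epsilon''$ with independent noise, and let $\tilde\beta$ be its least squares estimator. In $\Gamma$, replace each $g_i(\beta_j)$ by the unbiased estimator $e^{\kappa_i^2\varsigma_j^2/(2\eta)}g_i(\tilde\beta_j)$.

Given $(\beta,y)$, the error for each $\Delta$ is a centered, $C_\eta p^{-1/2}$-Lipschitz function of $\epsilon''$. By Gaussian concentration, the expected largest absolute error is at most $C_\eta\sqrt{\log(2|\mathcal D|)/p}=o(1)$. Maximizing the estimate over $\mathcal D$ therefore gives $a=a(y,y'')$ with $\mathbb E\Gamma(a;\beta,\hat\beta)\ge x-o(1)$.

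The pooled estimator $\bar\beta=(s\hat\beta+\eta\tilde\beta)/(s+\eta)$ satisfies $\mathbb E|\bar\beta_j-\hat\beta_j|\le C\sqrt\eta$. The pooled model has Gram matrix $(s+\eta)X^\top X$, so $\mathbb E\Gamma(a;\beta,\bar\beta)\le f(s+\eta)$. This proves (18).

*Integration over $s$.* For large $p$, (18) gives $\mathbb E\{\Gamma_s-f(s+\eta)\}_+\le C(\sqrt\eta+\tau)$. By Jensen's inequality, the same bound holds for $F_s=\mathbb E[\Gamma_s\mid y]$. Therefore
$$\mathbb E|F_s-f(s+\eta)|\le C(\sqrt\eta+\tau)+f(s+\eta)-f(s).$$
Since $f$ is bounded, the last difference integrates over $[1,2]$ to at most $C\eta$. Also $\mathbb E|F_s-f(s)|\le2\,\mathbb E|F_s-f(s+\eta)|$. Letting $p\to\infty$ and then $\eta,\tau\downarrow0$ proves (17).

**Part II: passing to the counts.** Let $\nu_j$ be the law of $\beta_j$ given $y$. The law of $\beta_j$ given $R_j$ is obtained by reweighting $\nu_j$ with $\exp(-\mu Z_j+\mu^2/2)$, where $\mu=\sqrt s\,b/\varsigma_j$. So $U_j$ and $\rho_j$ are fixed functions of $\vartheta_j=(\hat\beta_j,\nu_j,\varsigma_j,s)$.

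Put $u_j(t)=\sup\{u\le\frac12:\rho_j(u)\ge t\}$, with $u_j(\infty)=0$. Almost surely,
$$\{w_j^*\ge t\}=\{U_j\le u_j(t)\},\qquad\{w_j^*\le-t\}=\{U_j\ge1-u_j(t)\}.\tag{19}$$
We use three facts.

1. Give laws on $\mathcal B$ the weak topology. The set $\mathcal K_M=\{|\hat\beta_j|\le M,\ \nu_j(\mathcal B\setminus\{0\})\ge1/M\}$ is compact. Since $0$ is isolated in $\mathcal B$, both $\pi_j$ and $\ell_j(z)$ are continuous there. The law of $\ell_j(\zeta)$ has no atoms, and $L_j,\rho_j$ are continuous and strictly decreasing. Hence $U_j$ and $u_j(t)$ are continuous on $\mathcal K_M\times[0,\infty]$.

2. As $M\to\infty$, $\mathbb P(\vartheta_j\notin\mathcal K_M)\to0$ uniformly. Indeed, $\hat\beta_j$ has bounded second moment, and $E=\{\nu_j(\mathcal B\setminus\{0\})<1/M\}$ satisfies $\mathbb P(E,\beta_j\ne0)\le1/M$. Changing $\beta_j$ shifts the Gaussian mean by a bounded vector. Independence and Cauchy–Schwarz then give $\mathbb P(E\mid\beta_j=0)\le C\,\mathbb P(E\mid\beta_j\ne0)^{1/2}$.

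3. Given $R_j$, the value $u_j(t)$ is fixed, and $U_j$ has a density of bounded $L^2$ norm by (2). So $U_j$ lies within $\eta$ of either boundary in (19) with probability at most $C\sqrt\eta$.

By these facts, each indicator in (19) can be approximated in $L^1$, uniformly in $j,p,s,t$, by one compactly supported continuous function of $(\vartheta_j,t)$. By the Stone–Weierstrass theorem, that function is a uniform limit of finite sums of terms
$$\chi(s,t)\,\psi\Big(\hat\beta_j,\int g\,d\nu_j,\varsigma_j\Big),$$
where $\chi$ is bounded and $\psi(\cdot,\cdot,\varsigma_j)$ is as in Part I. Applying (17) to each term gives
$$\int_1^2\sup_t\,p^{-1}\,\mathbb E|N_\pm(t)-\mathbb EN_\pm(t)|\,ds\to0.$$
Since $0\le N_\pm\le p$, this implies $\int_1^2v_p(s)\,ds\to0$. ∎
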